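# Near-Tight Query Complexity of Gradient Sketching for Every Bounded-Domain Convex Regularizer in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sketching replaces a gradient by a few directional derivatives, and it has been proposed as a remedy for high dimension in resilient decentralized optimization. We study how much it can save. Consider minimizing $f+r$ to accuracy $\epsilon$, where $f:\mathbb R^n\to\mathbb R$ is an unknown $L$-smooth convex function and $r$ is a known closed convex regularizer with a full-dimensional domain of finite diameter $R$. To $r$ we attach numbers $T_1\ge\dots\ge T_n$, the normalized radii of the largest Euclidean balls in $k$-dimensional projections of its tilted sublevel sets. Up to logarithmic factors, the number of directional derivatives or function values that a randomized algorithm needs lies between
$$n+\max_k k\min\{k,T_k\}\qquad\text{and}\qquad n+\max_k kT_k .$$
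The two bounds agree, for every such regularizer, if $n\ge LR^2/\epsilon$, or if $r$ is $\mu$-strongly convex and $n\ge L/\mu$. The upper bound comes from a multiscale sketching algorithm that tolerates adversarial errors. It therefore also gives a Byzantine-resilient method for agents with a common strongly convex regularizer, bounded heterogeneity, shared randomness and Byzantine broadcast. Only oracle calls are counted.

## I. Introduction

### A. Literature Review

SEGA [2] minimizes a smooth function plus a nonseparable regularizer from random linear measurements of the gradient. Hu, Chen, Li, Han and Huang [1] combined it with norm-penalized aggregation to obtain RED-SEGA, a Byzantine-resilient decentralized method for high-dimensional tasks. Their experiments show large savings in scalar derivative evaluations. Their step size, however, is proportional to the fraction of coordinates sampled, so their theorem guarantees no saving over full gradients.

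Other general guarantees have the same feature. Under $L$-smoothness and $\mu$-strong convexity, accelerated variance-reduced coordinate descent uses $\tilde O(n\sqrt{L/\mu})$ partial derivatives [3], as does the accelerated proximal gradient method. A recent distributed zeroth-order method also pays the dimension times the condition number [4].

Savings are known in special cases. Nonuniform coordinate sampling helps for smooth problems [5]. Unconstrained problems with an $\ell_1$-bounded solution need only a factor $\sqrt n$ [6], and a decaying Hessian spectrum also helps without constraints [7]. Gaussian widths control the related task of sketching the data in constrained least squares [8].

Lower bounds for exact function values on Euclidean balls appear in [9], [10]. Dorn et al. [11] transfer such bounds to other domains and to known regularizers through Euclidean balls in linear images. They leave the sharp complexity for general regularizers open.

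### B. Motivations and Challenges

The question behind [1] is which regularizers make sketching cheaper than full gradients, and by how much. Three difficulties arise.

- A regularizer may leave a few directions nearly free and confine the others. These directions need different sampling rates, although the regularizer couples them.
- Sketching noise must be charged to the width of the feasible region, since a bound through its diameter loses the saving.
- The relevant part of $r$ depends on the unknown gradient at the solution.

### C. Contributions

1. For every closed convex regularizer with bounded, full-dimensional domain, we give an algorithm that uses $\tilde O(n+\max_k kT_k)$ sketches (Theorem 1). It needs no separability, symmetry or smoothness of $r$.
2. We prove a lower bound for all randomized algorithms (Theorem 2). It matches when $n\ge LR^2/\epsilon$ or $n\ge L/\mu$ (Corollary 1). In this regime, and for the class of all $L$-smooth convex $f$, this answers the question of [11] up to logarithms: Euclidean balls in projections are the only obstruction beyond reading one gradient.
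3. The upper bound persists under Byzantine attacks, down to an error floor, for agents with a common strongly convex regularizer, bounded heterogeneity, shared randomness and Byzantine broadcast (Corollary 2).

### D. Organization

Section II defines the problem and the numbers $T_k$. Section III develops the algorithm, Section IV states the guarantees, and Section V works out examples. The longer proofs are in the Supplementary Material.

## II. Preliminaries

### A. Basic Notation

| Symbol | Definition |
|---|---|
| $\mathbb B$, $P_E$ | Euclidean unit ball; orthogonal projection onto a subspace $E$ |
| $G$ | standard Gaussian vector |
| $\psi_K(v)$ | support function $\max_{x\in K}\langle v,x\rangle$ |
| $w(K)$ | Gaussian width $\mathbb E\,\psi_K(G)$ |
| $K^\circ$ | polar body |
| $r_h$ | tilted regularizer $r+\langle h,\cdot\rangle$ |
| $c,C$ | positive universal constants, which may change between lines |

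A convex body is a compact convex set with nonempty interior. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2n+LR^2/\epsilon)$.

### B. Problem Formulation

We minimize $F:=f+r$. Let $x^*$ be a minimizer and $F^*:=F(x^*)$.

**Assumption 1 (Smooth part).** The function $f:\mathbb R^n\to\mathbb R$ is convex, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Regularizer).** The function $r$ is closed, convex and known. Its domain has nonempty interior and diameter $R<\infty$.

A *sketch* returns $\langle s,\nabla f(x)\rangle$ for a direction $s$ and a point $x$ chosen by the algorithm. Let $\mathsf Q=\mathsf Q(r,L,\epsilon)$ be the least number of sketches with which a randomized algorithm finds $\hat x$ with $F(\hat x)\le F^*+\epsilon$, with probability at least $2/3$, for every $f$ satisfying Assumption 1.

We also allow inexact answers. An oracle has *error level* $\nu$ if for each $x$ there is a matrix $Z_x$ with $\|Z_x\|_F\le\nu$ such that
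$$|\text{answer}-\langle s,\nabla f(x)\rangle|\le\|Z_xs\|. \tag{1}$$
The error may depend arbitrarily on the query and on the past, but not on future random draws.

**Remark 1.** Strong convexity of $f$ can be moved into $r$. Smoothness with respect to a known positive definite matrix, as in [1], reduces to Assumption 1 by a linear change of variables. No bound on $\|\nabla f\|$ is assumed.

### C. The Profile of a Regularizer

For $h\in\mathbb R^n$ and $\Delta>0$, define the *section*
$$K(h,\Delta):=\{x: r_h(x)\le\min r_h+\Delta\}.$$
It is a convex body. For any convex body $K$, let $b_k(K)$ be the largest radius of a Euclidean ball, with any center, contained in a $k$-dimensional orthogonal projection of $K$. The *profile* of $r$ is
$$T_k:=\sup_{h\in\mathbb R^n,\ \Delta\ge\epsilon}\ b_k\big(K(h,\Delta)\big)\sqrt{L/\Delta},\qquad 1\le k\le n. \tag{2}$$
Our bounds are stated in terms of
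$$Q_+:=n+\max_k kT_k,\qquad Q_-:=n+\max_k k\min\{k,T_k\}.$$
If $r$ is the indicator of a convex body $K$, then $T_k=b_k(K)\sqrt{L/\epsilon}$.

### D. Facts from Convex Geometry

We use four classical results [12], [13]. Let $U\subset\mathbb R^m$ be an origin-symmetric convex body.

- **(F1)** ($\ell$-position.) For some positive definite $A$, the body $U'=A^{-1}U$ satisfies $w(U')\,w(U'^\circ)\le Cm\log(2m)$.
- **(F2)** (Low-$M^*$ estimate.) Some subspace $E$ of dimension $\lceil m/2\rceil$ satisfies $U\cap E\subset Cm^{-1/2}w(U)\,\mathbb B$.
- **(F3)** (Volume-ratio theorem.) If $\mathbb B\subset U$ and $\operatorname{vol}U\le16^m\operatorname{vol}\mathbb B$, then some subspace $E$ of dimension $\lceil m/2\rceil$ satisfies $U\cap E\subset C\mathbb B$.
- **(F4)** (Santaló; Rogers–Shephard.) We have $\operatorname{vol}U\operatorname{vol}U^\circ\le(\operatorname{vol}\mathbb B)^2$. Every convex body $K\subset\mathbb R^m$ satisfies $\operatorname{vol}(K-K)\le4^m\operatorname{vol}K$.

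By duality, $U^\circ\cap E\subset t\mathbb B$ means that $\psi_U(v)\ge\|v\|/t$ on $E$. Equivalently, $P_EU$ contains a centered ball of radius $1/t$.

## III. Algorithm Development

### A. Connection to Existing Work

Our estimator uses a stored gradient as a control variate, as in [2], [3]. Its variance is absorbed by negative momentum [15], with anchors refreshed at random times [16]. We use one anchor for each scale of the regularizer.

The proximal step is replaced by an optimistic perturbed-leader step [17], [19], analyzed by Gaussian smoothing as in [18]. The restart follows the idea of level methods [20]. The scales come from a halving argument in the style of Milman and Pisier [14].

### B. Multiscale Decomposition

**Lemma 1 (Decomposition).** For every convex body $K\subset\mathbb R^n$ there is an orthogonal decomposition $\mathbb R^n=E_1\oplus\dots\oplus E_J$, with $J\le1+\log_2n$ and $\dim E_J=1$, such that for every $j$,
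$$\sqrt{\dim E_j}\;w(P_{E_j}K)\le C\log(2n)\max_k k\,b_k(K).$$

*Proof.* See Section A of the Supplementary Material.

Given a section $K=K(h,\Delta)$ and a tolerance $\eta\in(0,1)$, take this decomposition and put
$$P_j=P_{E_j},\quad k_j=\dim E_j,\quad p_j=1/k_j,\quad w_j=w(P_jK),\quad W^2=\sum_jk_jw_j^2 .$$
The step size, the number of steps and the perturbation scales are
$$a=\min\Big\{\frac{\sqrt{\Delta/L}}{W},\frac{\eta}{Jn}\Big\},\qquad N=\Big\lceil\frac J{\eta a}\Big\rceil,\qquad \sigma_j=10^3JLa^2k_jw_j+\frac{\Delta}{w_j}. \tag{3}$$
Let $\Gamma:=\sum_j\sigma_jP_jG$.

### C. Development of MS-SEGA

To *read block $j$ at $v$* means to estimate $P_j\nabla f(v)$ by $k_j$ sketches along an orthonormal basis of $E_j$. By (1), the error has norm at most $\nu$.

**Algorithm 1: One stage.** The input is $(x,h,\Delta,\eta)$, and $K=K(h,\Delta)$.

Set $\theta_0=0$. For each $j$, set $v_j=x$ and obtain $c_j$ by reading block $j$ at $x$. For $t=1,\dots,N$:

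1. Put $\hat g_t=\sum_jc_j$. Let $z_t$ be the average of $N$ independent copies of
$$u_t=\arg\min_{u\in K}\{ta\,r(u)+\langle\theta_{t-1}+a\hat g_t+\Gamma,u\rangle\}.$$
2. Put $X_t=(az_t+\sum_jp_jv_j)/(a+\sum_jp_j)$.
3. For each $j$, draw a standard Gaussian $s_j\in E_j$ and let $y_j$ be the answer to the sketch $(s_j,X_t)$. Put
$$\tilde g_t=\hat g_t+\sum_j(y_j-\langle s_j,c_j\rangle)s_j,\qquad\theta_t=\theta_{t-1}+a\tilde g_t .$$
4. For each $j$, with probability $p_j$, set $v_j=X_t$ and recompute $c_j$ by reading block $j$ at $X_t$.

Return $x^+=N^{-1}\sum_tX_t$ and $\bar h=N^{-1}\sum_t\tilde g_t$.

The minimizer in Step 1 is almost surely unique, since $\Gamma$ has a density.

**Algorithm 2: Multiscale SEGA (MS-SEGA).**

1. Let $S$ be the least positive integer with $2^S\epsilon\ge LR^2+2\nu R$. Put $\Delta_i=2^{S-i}\epsilon$ and $\eta=10^{-5}/S$.
2. Obtain $h_0$ by $n$ sketches along an orthonormal basis at any point of $\operatorname{dom}r$. Let $x_0$ minimize $r_{h_0}$.
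3. For $i=0,\dots,S-1$, run Algorithm 1 on $(x_i,h_i,\Delta_i,\eta)$ to obtain $(x_{i+1},\bar h)$. Let $\lambda\ge0$ be a Lagrange multiplier of
$$\min\{r_{\bar h}(u): r_{h_i}(u)\le\min r_{h_i}+\Delta_i\},$$
and put $h_{i+1}=(\bar h+\lambda h_i)/(1+\lambda)$.
4. Return $x_S$.

The multiplier exists because a minimizer of $r_{h_i}$ satisfies the constraint strictly. All query points lie in $\operatorname{dom}r$.

## IV. Theoretical Analysis

### A. Convergence Analysis

The first lemma bounds the effect of sketching noise by the trace of a Hessian.

**Lemma 2 (Sketching noise).** Let $\Psi\ge0$ be smooth and convex on a Euclidean space, with $\Psi(0)=0$ and $\operatorname{tr}\nabla^2\Psi\le\lambda$. If a random variable $\xi$ satisfies $|\xi|\le\|AG\|$ for a fixed matrix $A$, then
$$\mathbb E\,\Psi(\xi G)\le125\,\lambda\|A\|_F^2 .$$

The second shows that a stage both improves the objective and localizes $x^*$.

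**Lemma 3 (One stage).** Suppose Assumptions 1 and 2 hold. Let $K=K(h,\Delta)$ have diameter $\rho$. If $F(x)\le F^*+\Delta$, $x^*\in K$ and $\nu\rho\le\Delta$, then the output of Algorithm 1 satisfies
$$\mathbb E\Big[\big(F(x^+)-F^*\big)+\big(r_{\bar h}(x^*)-\min_Kr_{\bar h}\big)\Big]\le2009\,\eta\Delta+\nu\rho. \tag{4}$$

**Theorem 1 (Upper bound).** Suppose Assumptions 1 and 2 hold, and the oracle has error level $\nu$. Suppose that either $\nu\le\epsilon/(20R)$, or $r$ is $\mu$-strongly convex and $\nu\le\sqrt{\mu\epsilon}/100$. Then, with probability at least $2/3$, MS-SEGA returns a point with $F(x_S)\le F^*+\epsilon$ after at most
$$C\,Q_+\log^6\!\Big(2n+\frac{LR^2+\nu R}{\epsilon}\Big) \tag{5}$$
sketches. The bound (5) with $\nu=0$ also holds when only exact values of $f$ are available.

*Proofs.* See Sections B–D of the Supplementary Material.

### B. Optimality Analysis

**Theorem 2 (Lower bound).** For every $r$ satisfying Assumption 2 and all $L,\epsilon>0$,
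$$\mathsf Q\ge c\,Q_-/\log^3(2n).$$
This holds even if each query may be either a sketch or a function value, at any point of $\mathbb R^n$. An algorithm that queries full gradients needs at least $c\max_k\min\{k,T_k\}/\log^3(2n)$ of them.

*Proof.* See Section E of the Supplementary Material.

**Corollary 1 (Complexity in high dimension).** Let $r$ satisfy Assumption 2. Suppose that $n\ge LR^2/\epsilon$, or that $r$ is $\mu$-strongly convex and $n\ge L/\mu$. Then
$$\mathsf Q=\tilde\Theta\Big(n+\max_kkT_k\Big).$$
The same formula holds for function values.

*Proof.* If $k<T_k$, then $kT_k\le T_1^2$. Hence $Q_+\le Q_-+T_1^2$. We always have $T_1^2\le LR^2/\epsilon$. Under strong convexity, each section $K(h,\Delta)$ lies in a ball of radius $\sqrt{2\Delta/\mu}$, so $T_1^2\le2L/\mu$. In either case $T_1^2\le2n$, and thus $Q_+\le3Q_-$. Apply Theorems 1 and 2. ∎

**Remark 2.** Both theorems hold outside this regime, and they still match whenever $Q_+=\tilde O(Q_-)$, as in Example 1 below. They can differ polynomially when a few very long directions, with $T_k\gg k$, dominate $Q_+$. We do not determine the complexity in that case.

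**Remark 3.** Computations that involve only $r$, including the decomposition of Lemma 1, are free in this model. We make no claim about running time.

### C. Byzantine Resilience

Consider a set $\mathcal V$ of agents, of which at most $q<|\mathcal V|/3$ are Byzantine. Each reliable agent $i\in\mathcal R$ holds a differentiable function $f_i$. Let $f$ be the average of these functions, and suppose that
$$\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\qquad(x\in\operatorname{dom}r).$$
The agents share random draws, which the adversary sees when they are made. They also have Byzantine broadcast, which is available on any known synchronous $(2q+1)$-connected network [22].

**Corollary 2.** In this setting, let $f$ and a common $\mu$-strongly convex $r$ satisfy Assumptions 1 and 2. Let
$$\epsilon\ge 6\cdot10^4\,\frac q{|\mathcal V|}\,\frac{\zeta^2}{\mu}.$$
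With probability at least $2/3$, all reliable agents output the same $\epsilon$-minimizer of $F$. The number of scalar sketches that each evaluates and broadcasts is at most (5), with $\nu^2=6q\zeta^2/|\mathcal V|$.

*Proof.* All reliable agents run the same copy of MS-SEGA. For a query $(s,x)$, each broadcasts $\langle s,\nabla f_i(x)\rangle$. The answer is the mean after the $q$ largest and $q$ smallest values are discarded.

We use the usual trimmed-mean estimate (cf. [24]). Put $m=|\mathcal V|-2q$. The answer lies between the means of the $m$ smallest and the $m$ largest reliable values. By Cauchy–Schwarz, each of these has squared distance from the reliable mean at most $(|\mathcal R|-m)/m\le6q/|\mathcal V|$ times the variance of the reliable values. Thus (1) holds with the stated $\nu$, and Theorem 1 applies. ∎

**Remark 4.** The floor has the order of the worst-case lower bound in [23], and it does not depend on $n$ or $L$. The network model is stronger than that of [1], which allows private regularizers and time-varying graphs.

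## V. Case Studies

**Example 1 (Norm constraints).** Let $r$ be the indicator of the unit $\ell_p$ ball $K$, with $1\le p\le\infty$. Comparing Gaussian widths gives
$$b_k(K)\le Cw(K)/\sqrt k\le Cn^{1-1/p}\sqrt{\log(2n)/k}.$$
The body $K$ contains $n^{-1/p}[-1,1]^n$, so Kashin's theorem [12] gives $b_{\lceil n/2\rceil}(K)\ge cn^{1/2-1/p}$. Therefore
$$\mathsf Q=\tilde\Theta\big(n+n^{3/2-1/p}\sqrt{L/\epsilon}\big)$$
whenever this expression is at most $n^2$.

For $p=2$, the constraint in the first experiment of [1], no sketching method beats accelerated full gradients in the worst case by more than logarithms. For $p=1$ and $L/\epsilon=n$, $\tilde O(n)$ sketches suffice. In that case $T_k\ge\sqrt{n/k}$, so every full-gradient method evaluates $\tilde\Omega(n^{4/3})$ partial derivatives.

**Example 2 (Smoothing penalties).** Let $r(x)=\frac12\sum_k\mu_kx_k^2$ with $0<\mu_1\le\dots\le\mu_n$, restricted to a ball that contains its $\epsilon$-sublevel set. Each section $K(h,\Delta)$ lies in an ellipsoid with semiaxes $\sqrt{2\Delta/\mu_k}$, and $K(0,\epsilon)$ equals such an ellipsoid. Hence $T_k=\sqrt{2L/\mu_k}$.

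For $\mu_k=k^2$ and $L=n^2$, we obtain $\mathsf Q=\tilde\Theta(n)$, while full-gradient methods evaluate $\tilde\Omega(n^{3/2})$ partial derivatives. The upper bound survives the addition of any convex term that preserves Assumption 2, separable or not, because the sections still lie in such ellipsoids.

## VI. Conclusions

In high dimension, one geometric profile determines the sketch complexity of smooth convex minimization with a known bounded-domain regularizer, up to logarithms. A multiscale version of SEGA attains it and tolerates adversarial errors. The gap described in Remark 2 and the extension to private regularizers on time-varying networks remain open.

## Supplementary Material

### A. Proof of Lemma 1

Write $\beta(K)=\max_kk\,b_k(K)$.

**Part I: $\beta(K-K)\le C\beta(K)$.** After projecting and scaling, it suffices to prove the following claim. If $K\subset\mathbb R^k$ and $\mathbb B\subset K-K$, then $b_{\lceil k/2\rceil}(K)\ge c$.

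The function $x\mapsto\operatorname{vol}(K\cap(x+\mathbb B))$ has integral $\operatorname{vol}K\operatorname{vol}\mathbb B$. It is supported on $K+\mathbb B$, which lies in a translate of $2(K-K)$. By (F4), this support has volume at most $8^k\operatorname{vol}K$. So some set $K_1=K\cap(x+\mathbb B)$ has volume at least $8^{-k}\operatorname{vol}\mathbb B$.

Similarly, $y\mapsto\operatorname{vol}(K_1\cap(y-K_1))$ has integral $(\operatorname{vol}K_1)^2$ and is supported on $2K_1$. So some set
$$K_2=(K_1-y/2)\cap(y/2-K_1)$$
has volume at least $16^{-k}\operatorname{vol}\mathbb B$. It is symmetric with diameter at most $2$, so $K_2\subset\mathbb B$.

By Santaló's inequality, $K_2^\circ$ satisfies the hypotheses of (F3). Duality gives $b_{\lceil k/2\rceil}(K_2)\ge c$. Since $K$ contains a translate of $K_2$, the claim follows.

**Part II: One halving step.** Let $V$ be a subspace of dimension $m\ge1$. Put $U=P_V(K-K)$ and work inside $V$. Take $A$ and $U'=A^{-1}U$ from (F1).

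Order the eigenvectors of $A$ by decreasing eigenvalue. Put $i=\lfloor m/2\rfloor+1$, and let $\alpha$ be the $i$th eigenvalue. Let $E$ be spanned by eigenvectors $i,\dots,m$, and $E'$ by eigenvectors $1,\dots,i$. Then $\dim E=\lceil m/2\rceil$.

The Gaussian vector $AP_EG$ has covariance at most $\alpha^2I$, and $\psi_{U'}$ is convex. Hence
$$w(P_EK)\le w(P_EU)=\mathbb E\,\psi_{U'}(AP_EG)\le\alpha\,w(U'). \tag{6}$$

Apply (F2) to $U'^\circ\cap E'$, whose width is at most $w(U'^\circ)$. This gives a subspace $E''\subset E'$, of dimension at least $m/4$, on which
$$\psi_{U'}(v)\ge c\sqrt m\,\|v\|/w(U'^\circ).$$
For $u\in A^{-1}E''\subset E'$, we have $\psi_U(u)=\psi_{U'}(Au)$ and $\|Au\|\ge\alpha\|u\|$. So the projection of $U$ onto $A^{-1}E''$ contains a ball of radius $c\alpha\sqrt m/w(U'^\circ)$. By (F1) and (6),
$$\beta(K-K)\ge\frac{c\,\alpha\,m^{3/2}}{w(U'^\circ)}\ge\frac{c\sqrt m\;w(P_EK)}{\log(2m)}.$$
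Together with Part I, this is the required bound for $E$.

Start with $V=\mathbb R^n$ and repeat on the orthogonal complement of $E$ in $V$. The dimension goes from $m$ to $\lfloor m/2\rfloor$. So there are at most $1+\log_2n$ blocks, and the last has dimension one. ∎

### B. Proof of Lemma 2

The heat equation gives $\mathbb E\Psi(\tau G)\le\lambda\tau^2/2$ for every $\tau$. Since $\Psi$ is nonnegative and $\lambda$-smooth, $\|\nabla\Psi\|^2\le2\lambda\Psi$. The Gaussian Poincaré inequality then gives $\operatorname{Var}\Psi(\tau G)\le\lambda^2\tau^4$. Thus
$$\big(\mathbb E\,\Psi(\tau G)^2\big)^{1/2}\le\tfrac{\sqrt5}2\lambda\tau^2 .$$

Let $\alpha=\|A\|_F$, which we may assume positive. Jensen's inequality gives $\mathbb E\|AG\|^8\le105\alpha^8$. So for an integer $i\ge1$, the event $i\alpha\le|\xi|<(i+1)\alpha$ has probability at most $105/i^8$. On this event, and also for $i=0$, convexity gives
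$$\Psi(\xi G)\le\Psi((i+1)\alpha G)+\Psi(-(i+1)\alpha G).$$
Summing over $i$ and using Cauchy–Schwarz,
$$\mathbb E\Psi(\xi G)\le\sqrt5\,\lambda\alpha^2\Big(1+\sqrt{105}\sum_{i\ge1}\frac{(i+1)^2}{i^4}\Big)\le125\lambda\alpha^2 .\qquad∎$$

### C. Proof of Lemma 3

At step $t$, let $v_j$ and $c_j$ denote the values before the refresh. Put
$$g_t=\nabla f(X_t),\qquad D_{t,j}=f(v_j)-f(X_t)-\langle g_t,v_j-X_t\rangle .$$
Let $\bar z_t$ and $\bar r_t$ be the means of $u_t$ and $r(u_t)$, given the history before step $t$.

**Part I: Momentum.** By convexity of $r_{g_t}$ and the definition of $X_t$,
$$\Big(a+\sum_jp_j\Big)r_{g_t}(X_t)\le a\,r_{g_t}(z_t)+\sum_jp_j\,r_{g_t}(v_j).$$
We also have
$$r_{g_t}(X_t)-r_{g_t}(v_j)=F(X_t)-F(v_j)+D_{t,j},\qquad F(X_t)-F^*\le r_{g_t}(X_t)-r_{g_t}(x^*).$$
Therefore
$$a\big(F(X_t)-F^*\big)+\sum_jp_j\big(F(X_t)-F(v_j)+D_{t,j}\big)\le a\big(r_{g_t}(z_t)-r_{g_t}(x^*)\big).$$
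The term $p_j(F(X_t)-F(v_j))$ is the expected change of $F(v_j)$ in Step 4. The total change of each $F(v_j)$ is at least $-\Delta$. Summing over $t$ and using convexity of $F$ gives
$$aN\,\mathbb E[F(x^+)-F^*]+\sum_{t,j}p_j\,\mathbb ED_{t,j}\le J\Delta+a\sum_t\mathbb E\big[r_{g_t}(z_t)-r_{g_t}(x^*)\big]. \tag{7}$$

**Part II: Sampling and bias.** Convexity gives $\mathbb Er(z_t)\le\mathbb E\bar r_t$.

Define $\bar X_t$ like $X_t$, with $\bar z_t$ in place of $z_t$. Since $p_J=1$, we have $\|X_t-\bar X_t\|\le a\|z_t-\bar z_t\|$. Hence
$$\mathbb E\langle g_t,z_t-\bar z_t\rangle=\mathbb E\langle g_t-\nabla f(\bar X_t),z_t-\bar z_t\rangle\le La\rho^2/N.$$

With exact answers, $\tilde g_t$ has conditional mean $g_t$. By (1) and Cauchy–Schwarz, the oracle errors change the conditional mean of $\langle\tilde g_t,\bar z_t-x^*\rangle$ by at most
$$\sum_j\|Z_{X_t}P_j\|_F\,\|P_j(\bar z_t-x^*)\|\le\nu\rho .$$
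Consequently,
$$\mathbb E\big[r_{g_t}(z_t)-r_{g_t}(x^*)\big]\le\mathbb E\big[\bar r_t-r(x^*)+\langle\tilde g_t,\bar z_t-x^*\rangle\big]+\nu\rho+La\rho^2/N. \tag{8}$$

**Part III: The perturbed leader.** Define the smooth concave function
$$\Phi_t(\theta)=\mathbb E_\Gamma\min_{u\in K}\{ta\,r(u)+\langle\theta+\Gamma,u\rangle\}.$$
Its gradient is the mean of the minimizer $u\in K$. Gaussian integration by parts gives
$$-\operatorname{tr}\big(P_j\nabla^2\Phi_t(\theta)\big)=-\sigma_j^{-1}\,\mathbb E\langle u,P_jG\rangle\le w_j/\sigma_j. \tag{9}$$

Put $\hat\theta_t=\theta_{t-1}+a\hat g_t$, so that $\bar z_t=\nabla\Phi_t(\hat\theta_t)$. Using $u_t$ as a candidate in the minimum that defines $\Phi_{t-1}(\theta_{t-1})$ yields
$$\Phi_t(\hat\theta_t)\ge\Phi_{t-1}(\theta_{t-1})+a\big(\bar r_t+\langle\hat g_t,\bar z_t\rangle\big).$$
The function $\Psi_t(v)=\Phi_t(\hat\theta_t)+\langle\bar z_t,v\rangle-\Phi_t(\hat\theta_t+v)$ is convex and nonnegative, and it vanishes at $0$. With $e_t=\Psi_t(a(\tilde g_t-\hat g_t))$, we obtain
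$$a\big(\bar r_t+\langle\tilde g_t,\bar z_t\rangle\big)\le\Phi_t(\theta_t)-\Phi_{t-1}(\theta_{t-1})+e_t .$$

Now $\Phi_0(0)\ge-\sum_j\sigma_jw_j$ and $\Phi_N(\theta_N)\le aN\min_Kr_{\bar h}$. Summing over $t$ and subtracting $aN\,r_{\bar h}(x^*)$ gives
$$a\sum_t\big[\bar r_t-r(x^*)+\langle\tilde g_t,\bar z_t-x^*\rangle\big]+aN\big[r_{\bar h}(x^*)-\min_Kr_{\bar h}\big]\le\sum_j\sigma_jw_j+\sum_te_t. \tag{10}$$

**Part IV: Variance.** Put $\xi_j=y_j-\langle s_j,c_j\rangle$. By (1),
$$\xi_j^2\le2\langle s_j,P_jg_t-c_j\rangle^2+2\|Z_{X_t}s_j\|^2 .$$
Smoothness and convexity give $\|g_t-\nabla f(v_j)\|^2\le2LD_{t,j}$. Hence $\|P_jg_t-c_j\|^2\le4LD_{t,j}+2\nu^2$.

It follows that $|\xi_j|\le\|A_js_j\|$ for a matrix $A_j$ that is fixed before Step 3 and satisfies $\|A_j\|_F^2\le8(LD_{t,j}+\nu^2)$.

By convexity, $e_t\le J^{-1}\sum_j\Psi_t(Ja\xi_js_j)$. Apply Lemma 2 on each $E_j$, using (9) and then (3):
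$$\mathbb Ee_t\le10^3Ja^2\sum_j\frac{w_j}{\sigma_j}\big(L\,\mathbb ED_{t,j}+\nu^2\big)\le\sum_jp_j\,\mathbb ED_{t,j}+\frac{10^3Ja^2\nu^2}{\Delta}\sum_jw_j^2 .$$
Since $w_j^2\le k_j\rho^2$, $\nu\rho\le\Delta$ and $a\le\eta/(Jn)$, this gives
$$\mathbb Ee_t\le\sum_jp_j\,\mathbb ED_{t,j}+10^3a\eta\Delta. \tag{11}$$

**Part V: Conclusion.** Combine (7), (8), (10) and (11). The terms $D_{t,j}$ cancel, so the left side of (4) is at most
$$\frac{J\Delta+\sum_j\sigma_jw_j+La^2\rho^2}{aN}+10^3\eta\Delta+\nu\rho .$$
By (3), $La^2W^2\le\Delta$, so $\sum_j\sigma_jw_j\le1001J\Delta$. A set of diameter $d$ has Gaussian width at least $d/\sqrt{2\pi}$, so $\rho^2\le2\pi\sum_jw_j^2\le2\pi W^2$. The numerator is therefore at most $1009J\Delta$. Since $aN\ge J/\eta$, (4) follows. ∎

### D. Proof of Theorem 1

Call the index $i$ *good* if $F(x_i)\le F^*+\Delta_i$ and $x^*\in K(h_i,\Delta_i)$.

**Initialization.** Let $y$ be the point at which $h_0$ is read. For every $u\in\operatorname{dom}r$,
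$$|f(u)-f(y)-\langle h_0,u-y\rangle|\le LR^2/2+\nu R\le\Delta_0/2 .$$
Hence $[F(x_0)-F^*]+[r_{h_0}(x^*)-r_{h_0}(x_0)]\le\Delta_0$. Both brackets are nonnegative, so $0$ is good.

**Induction.** Suppose that $i$ is good, and let $\rho_i$ be the diameter of $K=K(h_i,\Delta_i)$. Either hypothesis on $\nu$ gives $\nu\rho_i\le\Delta_i$. Both terms in (4) are nonnegative. By Markov's inequality, both are at most $\Delta_{i+1}$, except with probability $4018\eta+2\nu\rho_i/\Delta_i$.

In that event, consider the Lagrangian
$$\mathcal L(u)=r_{\bar h}(u)+\lambda\big(r_{h_i}(u)-\min r_{h_i}-\Delta_i\big).$$
Its minimum over $\operatorname{dom}r$ is $\min_Kr_{\bar h}$. Since $x^*\in K$,
$$\mathcal L(x^*)\le r_{\bar h}(x^*)\le\min\mathcal L+\Delta_{i+1}.$$
But $\mathcal L$ equals $(1+\lambda)r_{h_{i+1}}$ plus a constant. Thus $x^*\in K(h_{i+1},\Delta_{i+1})$, and $i+1$ is good.

**Failure probability.** Under the first hypothesis, $\rho_i\le R$ gives
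$$\sum_{i<S}2\nu\rho_i/\Delta_i\le2\nu R/\epsilon\le0.1 .$$
Under the second, $\rho_i\le\sqrt{8\Delta_i/\mu}$ bounds the same sum by $14\nu/\sqrt{\mu\epsilon}\le0.14$. Also $4018\eta S<0.05$. So $S$ is good with probability at least $0.81$.

**Number of sketches.** Let $\ell$ be the logarithm in (5). Then $J$, $S$ and $1/\eta$ are $O(\ell)$. Lemma 1 and (2) give
$$W\sqrt{L/\Delta_i}\le C\ell^{3/2}\max_kkT_k$$
at every stage, whether or not $i$ is good. Since $p_jk_j=1$, a stage uses
$$n+2JN\le C\ell^5Q_+$$
sketches in expectation. By Markov's inequality, the total is at most $C\ell^6Q_+$ with probability at least $0.9$. We stop the algorithm at this budget. The success probability is at least $0.71$.

**Function values.** Take $\nu=\epsilon/(20R)$. For $s\ne0$, a forward difference along $s$ with step $2\nu/(L\sqrt n\|s\|)$ has error at most $\nu\|s\|/\sqrt n$. So two function values simulate a sketch that satisfies (1) with $Z_x=\nu I/\sqrt n$. ∎

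### E. Proof of Theorem 2

We embed quadratics through a projected ball, following the transfer principle of [11]. As in [21], we reduce an eigenvalue test to linear systems. The following lemma shows that the test is hard.

**Lemma 4 (Certification).** Let $U$ be the unit ball of a norm $\|\cdot\|_*$ on $\mathbb R^d$, and put $\gamma=1/(4d)$. A randomized algorithm makes at most $Q$ adaptive linear measurements of $Y=(Y_1,\dots,Y_m)\in U^m$ and outputs a set of indices $\mathcal I$. Suppose that for every $Y$, with probability at least $1-\gamma/5$,
$$\{j:\|Y_j\|_*\le1-2\gamma\}\subset\mathcal I\subset\{j:\|Y_j\|_*<1-\gamma\}. \tag{12}$$
Then $Q\ge md/4$.

*Proof.* Draw $Y$ uniformly from $U^m$. Condition on the algorithm's random choices and on the answers. By induction on the measurements, $Y$ is then uniform on the intersection of $U^m$ with an affine subspace of codimension at most $Q$.

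Suppose that $d|\mathcal I|>Q$. Then this subspace has a nonzero direction supported on the blocks in $\mathcal I$. Condition further on the line through $Y$ in that direction, so that $Y$ is uniform on a chord of $U^m$.

At each endpoint of the chord, some block in $\mathcal I$ has norm $1$. Along the chord each block moves by at most $2$. Hence (12) fails on the two end segments of relative length $\gamma/2$, and the conditional failure probability is at least $\gamma$. It follows that
$$\Pr(d|\mathcal I|>Q)\le1/5 .$$

On the other hand, each block has norm at most $1-2\gamma$ with probability $(1-\frac1{2d})^d\ge\frac12$. By Markov's inequality, at least $m/4$ blocks do so with probability at least $1/3$. Thus
$$\Pr(|\mathcal I|\ge m/4)\ge1/3-1/20>1/5 .$$
The two displays force $Q\ge md/4$. ∎

Now fix a solver for $(r,L,\epsilon)$ that makes at most $Q$ queries. We may assume that its output lies in $\operatorname{dom}r$. Note that $Q\ge1$, since two opposite, sufficiently steep linear objectives have disjoint sets of $\epsilon$-minimizers.

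**Part I: The term $n$.** Let $K$ be the closure of $\operatorname{dom}r$. We use Lemma 4 with $m=1$, $d=n$ and
$$\|Y\|_*=\psi_K(Y)+\psi_K(-Y).$$
Choose a finite set $P\subset\operatorname{dom}r$ such that $\psi_P\ge\psi_K-\gamma/8$ on the unit ball of this norm. Put $\tau=8(\max_Pr-\min r+\epsilon)/\gamma$.

For $f=-\tau\langle Y,\cdot\rangle$, every $\epsilon$-minimizer $\hat x$ satisfies $\langle Y,\hat x\rangle\ge\psi_K(Y)-\gamma/4$. Run the solver $O(\log2n)$ times and keep the largest value of $\langle Y,\hat x\rangle$. Do the same for $-Y$.

With probability at least $1-\gamma/5$, the sum of the two values lies in $[\|Y\|_*-\gamma/2,\|Y\|_*]$. Output $\mathcal I=\{1\}$ exactly when this sum is at most $1-2\gamma$. Then (12) holds. Every query is a linear measurement of $Y$, so
$$Q\ge cn/\log(2n). \tag{13}$$

**Part II: Solving linear systems.** Fix $k$, $h$ and $\Delta\ge\epsilon$. Put
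$$b=b_k(K(h,\Delta)),\qquad T=\min\big\{k,\lfloor b\sqrt{L/\Delta}/14\rfloor\big\}.$$
If $T=0$, then $kb\sqrt{L/\Delta}\le14n$, which is covered by (13). So assume $T\ge1$, and put
$$m=\lfloor k/T\rfloor,\qquad d=T(T+1)/2,\qquad\gamma=1/(4d).$$
By the definition of $b$, there is an affine $(1/b)$-Lipschitz map $\pi:\mathbb R^n\to\mathbb R^{mT}$ with $\pi(K(h,\Delta))\supset\mathbb B$.

Let $Y$ be block diagonal, with $m$ symmetric $T\times T$ blocks of operator norm at most $1$. For either sign, put $H=(1+\gamma)I\pm Y$. Then $\gamma I\preceq H\preceq3I$.

Let $\varphi$ be a quadratic with Hessian $H$ and minimizer $y^*\in\mathbb B$. The function
$$f=\tfrac{Lb^2}3\,\varphi\circ\pi+\langle h,\cdot\rangle$$
satisfies Assumption 1, and $F=\frac{Lb^2}3\varphi\circ\pi+r_h$. Compare an $\epsilon$-minimizer $\hat x$ with a preimage of $y^*$ in $K(h,\Delta)$. This gives
$$\varphi(\pi\hat x)-\varphi(y^*)\le\frac{6\Delta}{Lb^2},\qquad\text{hence}\qquad\|\pi\hat x-y^*\|^2\le\frac{48\,d\Delta}{Lb^2}\le\frac14 .$$
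Repeating the solver and keeping the smallest value of $\varphi$ makes the failure probability exponentially small in the number of repetitions.

To approximate $H^{-1}v$, suppose we have $y_0$ with $\|y_0-H^{-1}v\|\le\varrho$. Apply this procedure to
$$\varphi(y)=\varrho^{-2}\Big[\tfrac12\langle y_0+\varrho y,H(y_0+\varrho y)\rangle-\langle v,y_0+\varrho y\rangle\Big].$$
This halves the error bound $\varrho$. Starting from $y_0=0$ and $\varrho=\|v\|/\gamma$, we can therefore apply $M:=\frac52\gamma H^{-1}$ to $v$ with error at most $\delta\|v\|$, using $O(\log(1/\delta))$ halvings.

Every sketch or value of $f$, and every value of $\varphi$, is a known affine function of $Y$. Each therefore costs one linear measurement.

**Part III: The eigenvalue test.** Let $\|\cdot\|_*$ be the operator norm. We have $\|M\|_*\le5/2$, and the blocks of $M$ behave as follows.

- If $\|Y_j\|_*\le1-2\gamma$, then $\|M_j\|_*\le5/6$ for both signs.
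- If $\|Y_j\|_*\ge1-\gamma$, then $M_j$ has an eigenvalue at least $5/4$ for one sign.

Let each block of $v$ be a uniform random unit vector. Its inner product with a fixed unit vector has absolute value below $\tau$ with probability at most $\tau\sqrt T$. Take $\tau=\gamma/(10k)$. Except with probability $\gamma/10$, every block of the second kind has overlap at least $\tau$ with the corresponding eigenvector.

Choose $l=O(\log2k)$ with $(5/4)^l\tau\ge4$. Block $j$ of $M^lv$ then has norm at most $1$ for both signs in the first case. It has norm at least $4$ for one sign in the second.

For $\delta\le1/2$, applying $M$ approximately $l$ times gives total error at most $l\,3^l\delta\sqrt m$. This is less than $1$ for some $\delta$ with $\log(1/\delta)=O(\log2k)$. Let $\mathcal I$ consist of the blocks whose computed norm is at most $2$ for both signs. Then (12) holds.

There are $O(\log^22k)$ halvings in all. With $O(\log2k)$ repetitions each, they all succeed except with probability $\gamma/10$. Lemma 4 gives
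$$C\log^3(2k)\,(Q+1)\ge md/4\ge kT/16 .$$
Since $T\ge\min\{k,b\sqrt{L/\Delta}/28\}$, taking the supremum over $k$, $h$ and $\Delta$ and using (13) proves $Q\ge cQ_-/\log^3(2n)$.

Finally, the value and full gradient of the function $f$ in Part II are determined by $k+1$ linear measurements of $Y$. For a solver that uses $Q\ge1$ full gradients, the same argument gives $C\log^3(2k)\,((k+1)Q+1)\ge kT/16$. This proves the last claim of the theorem. ∎
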